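# The Exact Violation Rate Problem: Comparing the Unsafe Volumes of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The violation rate of a neural network is the fraction of its inputs that break a safety property, and it can be used to select the safer of two models. On a discretized input space, this selection takes two calls to a #P oracle. We ask what it takes on the original, continuous space. We prove that comparing continuous violation rates is complete for exact rational weighted counting, and polynomial-time Turing equivalent to BitSLP, the problem of reading one bit of an integer given by an arithmetic circuit. This holds even with one hidden layer, parameters in $\{-1,0,1\}$, and convex unsafe sets. The same classification follows for the classical problem of comparing the volume of a polytope with a rational number. We also exhibit two networks of size polynomial in $N$ that every uniform grid with at most $2^N$ binary digits ranks in the wrong order.

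## 1 Introduction

Neural networks now control systems in which a wrong output can cause harm, and a verifier can decide whether such an output is possible [Katz et al., 2017]. When two candidate networks both fail verification, this verdict does not say which one to deploy. Marzari et al. [2023] therefore introduced *#DNN-Verification*, which asks for the number of unsafe inputs or, after normalization, the *violation rate*. The first application they list is model selection. They prove #P-completeness on a discretized input space, and regard the discretization as costing no generality. Later work treats continuous input distributions and inherits the #P-hardness [Boetius et al., 2025].

A fine grid does approximate the continuous rate. Model selection, however, asks for the sign of a difference. *Is selecting the safer network over a continuous box the same computational problem as selecting it on a grid?* We show that the answer is yes exactly when BitSLP belongs to $\mathsf P^{\#\mathsf P}$.

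With one hidden layer, the unsafe set can be any polytope given by inequalities. Dyer and Frieze [1988] proved that computing the volume of such a polytope is #P-hard, and that a #P oracle approximates it with exponentially small error. Hardness persists for coefficients in $\{-1,0,1\}$ [Brightwell and Winkler, 1991]. These results do not classify exact comparison, because the volume can have exponentially many bits [Lawrence, 1991].

Numbers of this kind are captured by the weighted counting class $\mathsf{PP}^{(\mathrm{pt})}_{\mathbb Q}$ of de Campos et al. [2020]. The closest result to ours is by Myrisiotis [2026], who proves that comparing the squared risk of ReLU networks with a threshold is complete for this class. That reduction uses deep networks to decode exponentially many input intervals, a device that a single convex set does not offer. On the arithmetic side, Meiburg [2026] uses exponentially long sums of fractions to place PosSLP and the square-root sum problem in $\mathsf{BPP}^{\mathsf{PP}}\cap\mathsf P^{\mathsf{NP}^{\mathsf{PP}}}$. We build on that idea in Section 5.

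This paper makes the following contributions:

- We show that every succinctly described sum of exponentially many fractions is, up to a known integer, the volume of one small polytope (Theorem 2).
- We prove that comparing violation rates, and comparing a polytope's volume with a threshold, are $\mathsf{PP}^{(\mathrm{pt})}_{\mathbb Q}$-complete, even with coefficients in $\{-1,0,1\}$ (Theorem 1).
- We prove that these problems are Turing equivalent to BitSLP, and hence hard for PosSLP and square-root sum (Theorem 3).
- We prove unconditionally that a grid may need exponentially many digits, in a fixed power of the network size, to select the safer model (Theorem 4).

To our knowledge, neither the completeness of exact polytope volume comparison nor its equivalence with BitSLP was previously known.

## 2 Preliminaries

A network $\mathcal N$ is feedforward, has rational parameters written in binary, and uses the activation $x_+=\max(0,x)$. A polytope is a bounded set given by rational inequalities $Az\le b$. It is *ternary* if all entries of $A$ and $b$ lie in $\{-1,0,1\}$. The polytope is exactly the set on which the one-hidden-layer network

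$$\mathcal N_{A,b}(z)=\sum_i (A_iz-b_i)_+ \tag{1}$$

has output at most $0$. A box containing a given polytope can be found by linear programming. All reductions below run in deterministic polynomial time.

### 2.1 Succinct Sums and Straight-Line Programs

**Definition 1 (Succinct Sum).** A succinct sum is a Boolean circuit that maps each $x\in\{0,1\}^k$ to integers $a(x)$ and $b(x)>0$, of absolute value below $2^w$. Its value is $S=\sum_x a(x)/b(x)$.

Any sum of polynomial-time computable rationals over a polynomial-time recognizable set of short strings can be put in this form. Succinct sums can be added together and multiplied by rationals. The value $S$ has denominator at most $2^{w2^k}$, and $|S|+1\le 2^{k+w}$.

The class $\mathsf{PP}^{(\mathrm{pt})}_{\mathbb Q}$ consists of the languages that many-one reduce to deciding $S\ge0$. Restricting to $b\equiv1$ gives $\mathsf{PP}$.

A *straight-line program* (SLP) is an arithmetic circuit with operations $+,-,\times$, constants $0,1$, and possibly a variable.

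**Definition 2 (BitSLP).**

**Input:** An SLP computing an integer $X$, and $j\ge0$ in binary.

**Output:** Whether $\lfloor X/2^j\rfloor$ is odd.

The problem PosSLP asks whether $X>0$, and it reduces to BitSLP. The square-root sum problem asks whether $\sum_i\sqrt{a_i}\ge b$ for given positive integers, and it Turing reduces to PosSLP [Allender et al., 2009].

## 3 Continuous #DNN-Verification and Exact Volume

In this section we define the problems, express the violation rate as a succinct sum, and state the completeness theorem.

### 3.1 Problem Formulation

An instance is a tuple $\mathcal R=\langle\mathcal N,\mathcal P,\mathcal Q\rangle$. The precondition $\mathcal P$ is a full-dimensional rational box in $\mathbb R^d$. The postcondition $\mathcal Q$ is a Boolean combination of rational affine inequalities that describes the unsafe outputs.

**Definition 3 (Continuous Violation Rate).** Let $\Gamma(\mathcal R)=\{x\in\mathcal P:\mathcal Q(\mathcal N(x))\}$. Then

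$$VR(\mathcal R)=\operatorname{vol}\Gamma(\mathcal R)/\operatorname{vol}\mathcal P .$$

**Definition 4 (Exact Violation Rate Problems).**

- *VR-Threshold:* given $\mathcal R$ and a rational $\tau$, is $VR(\mathcal R)\ge\tau$?
- *VR-Comparison:* given $\mathcal R_1$ and $\mathcal R_2$, is $VR(\mathcal R_1)\ge VR(\mathcal R_2)$?
- *VR-Digit:* given $\mathcal R$ and $i\ge0$ in binary, is $\lfloor2^iVR(\mathcal R)\rfloor$ odd?

### 3.2 The Violation Rate Is a Succinct Sum

The next argument uses activation patterns and flags of faces, as Myrisiotis [2026] does for squared risk.

**Lemma 1.** *From $\mathcal R$ one can construct in polynomial time a succinct sum with value $VR(\mathcal R)$.*

*Proof.* A *pattern* $\pi$ specifies which preactivations are positive and which inequalities of $\mathcal Q$ are true. Replace each ReLU by the identity or by zero, as $\pi$ prescribes. All preactivations and outputs become affine functions of polynomial bit size. By induction on the layers, an input has pattern $\pi$ exactly when these functions satisfy the prescribed inequalities.

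Discard $\pi$ if it falsifies $\mathcal Q$ or prescribes a false inequality between constants. Otherwise, drop the constant inequalities, make the rest non-strict, and add those of $\mathcal P$. This gives a polytope $K_\pi$ that differs by a null set from the inputs with pattern $\pi$. Hence $\operatorname{vol}\Gamma=\sum_\pi\operatorname{vol}K_\pi$, and we keep only the full-dimensional $K_\pi$.

Name each nonempty face $F$ of $K_\pi$ by the set of all inequalities that are tight throughout $F$. Linear programming recognizes valid names and computes $\dim F$. It also computes, deterministically from the name, a point $z(F)$ in the relative interior of $F$.

As $F_0\subset\dots\subset F_d=K_\pi$ ranges over the chains with $\dim F_i=i$, the simplices $\operatorname{conv}(z(F_0),\dots,z(F_d))$ form a barycentric subdivision of $K_\pi$. Each has a volume computable by a determinant. Sum these volumes over all pairs of a pattern and a chain, and divide by $\operatorname{vol}\mathcal P$. ∎

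### 3.3 Hardness of the Exact Problems

**Theorem 1.** *VR-Threshold and VR-Comparison are $\mathsf{PP}^{(\mathrm{pt})}_{\mathbb Q}$-complete under many-one reductions. This remains true for networks of the form (1) with parameters in $\{-1,0,1\}$, precondition $[-1,1]^d$, and postcondition $\mathcal N\le0$. In particular, deciding $\operatorname{vol}K\ge\tau$ and deciding $\operatorname{vol}K_1\ge\operatorname{vol}K_2$ are complete for this class, both for rational and for ternary polytopes.*

Membership follows from Lemma 1. The next section proves hardness.

## 4 Polytopes for Succinct Sums

For intuition, take positive integers $q_i$ and consider the polytope given by $0\le x_i\le sq_i$ and $s+\sum_{i=1}^n x_i\le1$. Inclusion–exclusion shows that its volume is

$$\frac1{(n+1)!}\sum_{v\in\{0,1\}^n}\frac{(-1)^{|v|}}{1+q\cdot v},$$

where $|v|$ is the number of ones in $v$. For $q=(1,2)$ this is $\frac16(1-\frac12-\frac13+\frac14)$. With $q_i=2^{i-1}$ there are exponentially many denominators, which is the phenomenon found by Lawrence [1991].

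Our task is to keep a prescribed set of these fractions and cancel all the others exactly. We use a box whose sides grow with $s$. The starting position of a vertex decides whether it contributes, and its speed supplies the denominator.

### 4.1 A Subset-Sum Normal Form

We begin with the standard encoding of circuits by subset sums, adjusted to control a parity.

**Lemma 2.** *From a Boolean circuit $C$ with $k\ge1$ inputs one can compute in polynomial time positive integers $p_1,\dots,p_n,t$ with the following properties. Projection onto the first $k$ coordinates is a bijection from $\{v\in\{0,1\}^n:p\cdot v=t\}$ onto $C^{-1}(1)$. Every such $v$ satisfies $n-|v|\equiv v_1\pmod 2$.*

*Proof.* Write $C$ with NAND gates. For a gate $z=\mathrm{NAND}(x,y)$, introduce a Boolean variable $z^*$ and the equation $x+y+2z+z^*=3$. It forces the correct $z$ and a unique $z^*$. Require the output to equal $1$. If necessary, add a variable forced to equal $1$, so that the number $h$ of variables is even.

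Give each of these variables a complement, with equation $z+\bar z=1$. Add one last variable $v'$ with $v'+v_1=1$. Every solution now has exactly $h+v_1$ zeros.

On Boolean vectors, both sides of every equation lie in $\{0,\dots,5\}$. The system is therefore equivalent to the single equation obtained by multiplying its $i$-th equation by $6^i$ and summing. Every variable has a positive coefficient in this equation. ∎

Fix a succinct sum $S$. Apply Lemma 2 to a circuit accepting the tuples $(\sigma,x,i,m)$ in which the bit $\sigma$ indicates $a(x)<0$, $0\le i<|a(x)|$, and $m=b(x)-1$. Let $q\in\mathbb Z_{\ge0}^n$ hold the binary place values on the coordinates of $m$, and zero elsewhere. Then

$$S=\sum_{v\in\{0,1\}^n:\ p\cdot v=t}\frac{(-1)^{n-|v|}}{1+q\cdot v}. \tag{2}$$

### 4.2 A Growing Box

Put $L=3(1+\sum_iq_i)$, and define

$$B(\mu)=\{(s,x):0\le s\le3,\ \ 0\le x_i\le Lp_i+sq_i+\mu_i\ \ (1\le i\le n)\},$$

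$$u=s+\sum_i x_i-Lt-1 .$$

The perturbations $\mu_i$, and $\rho$ below, are needed only in Section 4.4. Throughout, all perturbations have absolute value at most $1/(n+1)$.

**Lemma 3.** *Let $G\in C^{n+1}(\mathbb R)$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Then*

$$\int_{B(\mu)}G^{(n+1)}(u+\rho)\,dx\,ds=S .$$

*Proof.* Put $\ell_v=1+q\cdot v$ and $c_v=L(p\cdot v-t)-1+\rho+\mu\cdot v$. Integrating in $x_1,\dots,x_n$, and then in $s$, gives

$$\sum_v(-1)^{n-|v|}\int_0^3G'(c_v+s\ell_v)\,ds=\sum_v(-1)^{n-|v|}\,\frac{G(c_v+3\ell_v)-G(c_v)}{\ell_v}.$$

We have $c_v-L(p\cdot v-t)\in[-2,0]$ and $3\le3\ell_v\le L$. There are three cases:

- If $p\cdot v>t$, then $c_v\ge1$, and the numerator is $1-1=0$.
- If $p\cdot v<t$, then $c_v+3\ell_v\le0$, and the numerator is $0$.
- If $p\cdot v=t$, then $c_v\le0$ and $c_v+3\ell_v\ge1$, and the numerator is $1$.

What remains is (2). ∎

### 4.3 From a Signed Integral to One Polytope

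The integrand of Lemma 3 changes sign. We turn it into a volume by placing a cube over each point of $B(\mu)$ and cutting off some of its corners.

**Theorem 2.** *From a succinct sum $S$ one can compute in polynomial time an integer $\kappa$ with $2^\kappa>|S|+1$, and a polytope $K\subset\mathbb R^d_{\ge0}$ with $d\ge3$, such that*

$$\operatorname{vol}K=2^\kappa+S .$$

*Proof.* Let $r$ be the least positive even integer with $2^r\ge n+r+2$, and put $R=n+r+1$. Let $G$ be the distribution function of the mean of $R$ independent uniform variables on $[0,1]$. The Irwin–Hall formula gives

$$G(u)=\frac{R^R}{R!}\sum_{j=0}^R(-1)^j\binom Rj\Big(u-\frac jR\Big)_+^R .$$

Thus $G$ satisfies the hypothesis of Lemma 3, and

$$G^{(n+1)}(u)=\frac{R^R}{r!}\sum_{j=0}^R(-1)^j\binom Rj\Big(u-\frac jR\Big)_+^r .$$

*Cutting corners.* Choose distinct vertices $y^0,\dots,y^R$ of $[0,1]^r$. On this cube, $\xi_{jl}(y)=|y_l-y^j_l|$ is an affine function. Compute an integer $U$ with $|u|+2\le U$ on every $B(\mu)$. For a rational $\theta\in(0,1]$ and perturbations $\rho_0,\dots,\rho_R$, put

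$$\theta_j=\theta\,2^{-R}\binom Rj,\qquad g_j=(-1)^{j+1}\Big(u+\rho_j-\frac jR\Big).$$

Let $K(\mu,\rho_0,\dots,\rho_R)$ be the polytope of points $(s,x,y)\in B(\mu)\times[0,1]^r$ that satisfy

$$2U\big(\xi_{j1}/\theta_j+\xi_{j2}+\dots+\xi_{jr}\big)\ge g_j\qquad(0\le j\le R). \tag{3}$$

Fix $(s,x)$. Since $g_j\le U$ and $\theta_j\le1$, inequality $j$ removes only points at $\ell_1$-distance below $1/2$ from $y^j$. The removed sets are therefore disjoint simplices, possibly empty, of volume $\theta_j(g_j)_+^r/((2U)^rr!)$. With $\gamma=\theta/(2^R(2U)^rr!)$, we obtain

$$\operatorname{vol}K(\mu,\rho_0,\dots,\rho_R)=\int_{B(\mu)}\Big(1-\gamma\sum_{j=0}^R\binom Rj(g_j)_+^r\Big). \tag{4}$$

*Recovering the signs.* Suppose that all $\rho_j$ equal $\rho$. Since $r$ is even, $-(-z)_+^r=z_+^r-z^r$ for every real $z$. Apply this identity to the terms with even $j$, and put

$$H(u)=\sum_{j\text{ even}}\binom Rj\Big(u-\frac jR\Big)^r,\qquad\beta=\frac{\gamma\,r!}{R^R}.$$

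The integrand of (4) becomes $1-\gamma H(u+\rho)+\beta G^{(n+1)}(u+\rho)$. By Lemma 3,

$$\operatorname{vol}K(\mu,\rho,\dots,\rho)=\int_{B(\mu)}\big(1-\gamma H(u+\rho)\big)+\beta S . \tag{5}$$

*Computing the polynomial part.* The remaining integral is a linear combination of the moments $\int_{B(\mu)}(u+\rho)^j$ with $j\le r$. Their exponential generating function is

$$\int_{B(\mu)}e^{\lambda(u+\rho)}=\int_0^3e^{\lambda(s-Lt-1+\rho)}\prod_{i=1}^n\frac{e^{\lambda(Lp_i+sq_i+\mu_i)}-1}{\lambda}\,ds . \tag{6}$$

Multiply the $n+1$ power series modulo $\lambda^{r+1}$. The coefficients are polynomials in $s$ of degree at most $n+r$. For rational perturbations, the moments are therefore computable exactly in polynomial time.

*Normalizing.* Set all perturbations to zero, and compute

$$V_0=\operatorname{vol}B(0)>0,\qquad V_1=\frac{R^R}{r!}\int_{B(0)}H(u)\ge0 .$$

Neither depends on $\theta$. After stretching one coordinate by $1/\beta$, the polytope has volume $V_0/\beta-V_1+S$.

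Write $\beta=\theta\beta_1$, where $\beta_1>0$ is independent of $\theta$. Choose a polynomially bounded $\kappa$ with $2^\kappa\ge V_0/\beta_1$ and $\kappa>k+w$, where $k,w$ are as in Definition 1. Then $\theta=V_0/(\beta_1(2^\kappa+V_1))$ lies in $(0,1]$, and it gives volume $2^\kappa+S$. ∎

### 4.4 Ternary Weights Suffice

Large coefficients are usually eliminated by a chain of doubling equations. Equations would make the volume zero, so we replace them by thin slabs. The slabs perturb the original inequalities, and we show that the perturbations average out exactly.

We use the ternary simplex

$$\Sigma_k=\Big\{(\delta_1,\dots,\delta_k):\ \delta_l\ge\sum_{l'<l}\delta_{l'}\ \ (1\le l\le k),\ \ \sum_l\delta_l\le1\Big\},$$

and write $\delta=\delta_1$. In the volume-preserving coordinates $\sigma_l=\delta_l-\sum_{l'<l}\delta_{l'}$, it is $\{\sigma\ge0:\sum_l2^{k-l}\sigma_l\le1\}$. Hence $0\le\delta\le2^{1-k}$, and

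$$J_k(j):=\int_{\Sigma_k}\delta^j=2^{-k(k-1)/2-(k-1)j}\frac{j!}{(j+k)!}.$$

**Lemma 4.** *Let $D_0$ be given by ternary inequalities, let $f_1,\dots,f_m$ be rational affine functions, and put*

$$D(\nu)=\{z\in D_0:f_i(z)+\nu_i\ge0\text{ for all }i\}.$$

*Assume that $D(1,\dots,1)$ is bounded. Given a rational $\eta\in(0,1]$, one can compute in polynomial time a ternary polytope $K^*$ and a rational $c>0$ with*

$$\operatorname{vol}K^*=c\;\mathbb E\operatorname{vol}D(\delta\zeta_1,\dots,\delta\zeta_m).$$

*Here $\delta,\zeta_1,\dots,\zeta_m$ are independent, the $\zeta_i$ are symmetric and identically distributed, and $|\delta\zeta_i|\le\eta$. The $j$-th moments of $\delta$ and $\zeta_i$ are rationals computable in time polynomial in $j$ and the input size.*

*Proof.* Let $\Delta\ge1$ be a common denominator of the coefficients. Using signed binary digits, write $\Delta f_i=\sum_{l=1}^w2^{w-l}f_{il}$, where the affine functions $f_{il}$ are ternary. Introduce variables $h_{il}$, and abbreviate

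$$e_{il}=h_{il}-f_{il}(z)-\sum_{l'<l}h_{il'}.$$

Choose $k$ with $2^{w+1-k}\le\eta$. Define $K^*$ by the ternary system

$$z\in D_0,\qquad(\delta_1,\dots,\delta_k)\in\Sigma_k,\qquad-\delta\le e_{il}\le\delta,\qquad\sum_lh_{il}\ge0 .$$

Replacing the coordinates $h_{il}$ by $e_{il}$ preserves volume. Induction on the partial sums gives

$$\sum_lh_{il}=\Delta f_i(z)+\sum_l2^{w-l}e_{il}.$$

Substitute $e_{il}=\delta\epsilon_{il}$ with $\epsilon_{il}\in[-1,1]$, and put $\zeta_i=\Delta^{-1}\sum_l2^{w-l}\epsilon_{il}$. The condition on $z$ becomes $z\in D(\delta\zeta)$, and $|\delta\zeta_i|\le\eta$. Thus $K^*$ is bounded. Taking the $\epsilon_{il}$ independent and uniform, we get

$$\operatorname{vol}K^*=\int_{\Sigma_k}(2\delta)^{mw}\,\mathbb E_\epsilon\operatorname{vol}D(\delta\zeta).$$

Put $c=2^{mw}J_k(mw)$, and give $\Sigma_k$ the probability density $(2\delta)^{mw}/c$. Then $\mathbb E\delta^j=J_k(mw+j)/J_k(mw)$. The moments of $\zeta_i$ are obtained by multiplying $w$ truncated moment generating functions. ∎

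*Proof of hardness in Theorem 1.* Given $S$, take the unperturbed polytope defined by (3), with $\theta=1$. Substitute $s=3s'$, which divides all volumes by $3$. Let $D_0$ be given by $0\le s'\le1$, $x\ge0$ and $y\in[0,1]^r$.

Apply Lemma 4 with $\eta=1/(n+1)$ to the remaining inequalities, namely the $n$ upper bounds on $x_i$ and the $R+1$ cuts (3). The perturbation of the $i$-th upper bound is $\mu_i$, and that of the $j$-th cut is $(-1)^j\rho_j$.

By symmetry, the law of $(\mu,\rho_j)$ is the same for every $j$. Each term of (4) depends only on $\mu$ and at most one $\rho_j$. Replacing every $\rho_j$ by $\rho_0$ therefore leaves the expected volume unchanged. By (5),

$$\operatorname{vol}K^*=\frac c3(\alpha+\beta S),\qquad\alpha=\mathbb E\int_{B(\mu)}\big(1-\gamma H(u+\rho_0)\big).$$

To compute $\alpha$, condition on $\delta$ in (6). By independence, each of $e^{\lambda\rho_0}$ and $e^{\lambda\mu_i}$ is replaced by $\sum_j(\lambda\delta)^j\,\mathbb E\zeta_1^j/j!$. The coefficients up to $\lambda^r$ are then polynomials in $(s,\delta)$ of degree at most $n+r$. Integrating in $s$ and substituting the moments of $\delta$ gives $\alpha$ in polynomial time.

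With $\tau=c\alpha/3$, we conclude that $S\ge0$ if and only if $\operatorname{vol}K^*\ge\tau$.

*Comparing two polytopes.* If $\tau\le0$, the answer is yes. Otherwise write $\tau=a/b$ with positive integers $a,b$. For the binary expansion $a=\sum_{l=1}^w2^{w-l}a_l$, define the ternary polytope $Z_a$ in variables $z,h_1,\dots,h_w$ by

$$0\le h_l-a_lz-\sum_{l'<l}h_{l'}\le1\quad(1\le l\le w),\qquad0\le\sum_lh_l\le1 .$$

Call the first $w$ expressions $e_l$. The last condition reads $0\le az+\sum_l2^{w-l}e_l\le1$, so $\operatorname{vol}Z_a=1/a$. Hence $S\ge0$ if and only if $\operatorname{vol}(K^*\times Z_a)\ge\operatorname{vol}Z_b$. Products with unit intervals make the two dimensions equal.

*Fitting into the input box.* Each of these polytopes has the form $\{Az\le b\}$ and lies in $[-2^{k-1},2^{k-1}]^d$ for a polynomially bounded $k$. Replace it by

$$\{(z,\delta_1,\dots,\delta_k):(\delta_1,\dots,\delta_k)\in\Sigma_k,\ Az\le\delta b\}.$$

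The new polytope is ternary and lies in $[-1,1]^{d+k}$. Its volume is the old volume times the known factor $J_k(d)$. Rescale the threshold accordingly, or use the same $k$ for both polytopes in a comparison. Formula (1) now gives the networks. ∎

## 5 Equivalence with BitSLP

We now show that the digits of a succinct sum can reproduce those of any integer computed by an SLP. The starting point is the following lemma, proved in the Appendix.

**Lemma 5.** *From an SLP for $f\in\mathbb Z[u]$ one can construct in polynomial time a succinct sum $S$ with $S-\int_0^1f(u)\,du\in\mathbb Z$.*

Meiburg [2026] uses such a congruence for $f=Xu^N(1-u)^N$, whose integral is a tiny positive multiple of $X$ and so reveals its sign. To read an arbitrary bit, we need a multiplier that is extremely close to a prescribed power of two.

**Lemma 6.** *Given an SLP for an integer $X$, and $j,T\ge1$ in binary, one can construct in polynomial time a succinct sum $S$ such that*

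$$S-X(2^{-j}-\varepsilon)\in\mathbb Z\quad\text{for some }0<\varepsilon\le2^{-T}.$$

*Proof.* Take the least $k$ with $2^k\ge3T$. Let $\phi$ and $\psi$ be the $k$-fold iterates of $\sigma(u)=3u^2-2u^3$ and of $2u(1-u)$, respectively. The second iteration is a classical way of approximating $1/2$ by integer polynomials.

The map $\sigma$ is an increasing bijection of $[0,1]$, with $\sigma(1-u)=1-\sigma(u)$ and $3\sigma(u)\le(3u)^2$. Thus $\phi'$ is a probability density on $[0,1]$. Its mass outside $[1/4,3/4]$ is $2\phi(1/4)\le\frac23(3/4)^{2^k}$.

Next, $1-2\psi(u)=(1-2u)^{2^k}$, so $0\le\psi\le1/2$ on $[0,1]$. Since $z\mapsto z^j$ is $1$-Lipschitz on $[0,1/2]$,

$$0\le2^{-j}-\psi(u)^j\le\tfrac12(1-2u)^{2^k},$$

and the first inequality is strict for $u\ne1/2$. Therefore $\varepsilon=2^{-j}-\int_0^1\phi'\psi^j$ satisfies

$$0<\varepsilon\le\tfrac13(3/4)^{2^k}+\tfrac12\,2^{-2^k}\le(3/4)^{2^k}\le2^{-T}.$$

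The chain rule and repeated squaring give a polynomial-size SLP for $X\phi'\psi^j$. Apply Lemma 5 to it. ∎

**Theorem 3.** *VR-Digit is many-one equivalent to BitSLP, even for networks of the form (1). So is deciding whether $\lfloor\operatorname{vol}K\rfloor$ is odd for a polytope $K$. Every problem in Theorem 1 is Turing equivalent to BitSLP.*

*Proof.* Let *Sum-Digit* ask whether $\lfloor2^iS\rfloor$ is odd, for a succinct sum $S$ and $i\ge0$ in binary. By Lemma 1, VR-Digit and the volume parity problem both reduce to Sum-Digit.

*From BitSLP to volumes.* Given $X$ and $j$, choose $T$ with $2|2X+1|\,2^{-T}<2^{-j-1}$. An SLP with $g$ gates has $|X|\le2^{2^g}$, so a suitable $T$ with polynomially many bits is easy to compute.

Apply Lemma 6 to $2X+1$, $j+2$ and $T$, and double the result. This gives a succinct sum $S$ that, up to an even integer, differs from $(2X+1)/2^{j+1}$ by less than $2^{-j-1}$. The latter number has floor $\lfloor X/2^j\rfloor$, and its distance from $\mathbb Z$ is at least $2^{-j-1}$. Hence

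$$\lfloor S\rfloor\equiv\lfloor X/2^j\rfloor\pmod2 .$$

Theorem 2 gives $K$ with $\lfloor\operatorname{vol}K\rfloor\equiv\lfloor S\rfloor\pmod 2$. Choose $h\ge0$ with $2^{-h}K\subset[0,1]^d$. The network (1) for $2^{-h}K$, with precondition $[0,1]^d$, satisfies $2^{hd}VR=\operatorname{vol}K$. This proves both many-one hardness claims.

*From Sum-Digit to BitSLP.* Replace each $a(x)$ by $2^ia(x)\bmod2b(x)$. The new sum differs from $2^iS$ by an even integer. We may thus assume that $i=0$ and $0\le a(x)<2b(x)$. Put

$$T=k+w2^k+1,\qquad X=\sum_x\big(\lfloor2^Ta(x)/b(x)\rfloor+1\big).$$

Then $S<X/2^T<S+2^{-w2^k}$. Since the denominator of $S$ is at most $2^{w2^k}$, we get $\lfloor X/2^T\rfloor=\lfloor S\rfloor$.

For $0\le l\le T$, bit $l$ of $\lfloor2^Ta(x)/b(x)\rfloor$ is $1$ exactly when $(2^{T-l}a(x)\bmod2b(x))\ge b(x)$. There are no higher bits, and this condition is decidable in polynomial time. Apply Lemma 2 to a circuit accepting these pairs $(x,l)$. Let $q$ hold the place values of $l$, so that $q\cdot v=l$. Then

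$$X=2^k+\sum_{p\cdot v=t}2^{q\cdot v},$$

which is the coefficient of $z^t$ in

$$F(z)=2^kz^t+\prod_{i=1}^n(1+2^{q_i}z^{p_i}).$$

Put $W=T+k+n+\sum_iq_i+1$. All coefficients of $F$ lie in $[0,2^W)$, and $T<W$. By Kronecker substitution, bit $Wt+T$ of $F(2^W)$ is bit $T$ of $X$, which is the parity of $\lfloor S\rfloor$. Repeated squaring gives a polynomial-size SLP for $F(2^W)$.

*Turing equivalence.* An oracle for any problem in Theorem 1 compares succinct sums with integers. Binary search then finds $\lfloor S\rfloor$, which solves BitSLP by the first part. Conversely, $\lfloor S/2^{k+w}\rfloor$ is $0$ if $S\ge0$ and $-1$ otherwise. So deciding $S\ge0$ reduces to Sum-Digit, and hence to BitSLP. ∎

Since discretized #DNN-Verification is #P-complete [Marzari et al., 2023], this answers the question of the introduction.

**Corollary 1.** *Continuous VR-Comparison Turing reduces to discretized #DNN-Verification if and only if $\mathrm{BitSLP}\in\mathsf P^{\#\mathsf P}$. Any such reduction would also place PosSLP and the square-root sum problem in $\mathsf P^{\#\mathsf P}$.*

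## 6 Discretization and Model Selection

Corollary 1 concerns arbitrary reductions. The obvious one, which evaluates the same networks on a finer grid, fails unconditionally. For $\mathcal P=[0,1]^d$, let $VR_M$ be the fraction of unsafe points in $\{0,1/M,\dots,1\}^d$. The decimal grids of Marzari et al. are the case where $M$ is a power of ten.

**Theorem 4.** *For every $N\ge1$ there are instances $\mathcal R_1,\mathcal R_2$ of size polynomial in $N$, with networks of the form (1) and the same precondition $[0,1]^d$, such that*

$$0<VR(\mathcal R_1)-VR(\mathcal R_2)<2^{-2^N},$$

*but $VR_M(\mathcal R_1)<VR_M(\mathcal R_2)$ for every integer $1\le M\le2^{2^N}$.*

*Proof.* Apply Lemma 6 with $X=-2$, $j=1$ and $T=2^N+2$, followed by Theorem 2. We obtain a polytope of volume $V+2\varepsilon$, where $V$ is a positive integer with polynomially many bits. Divide one coordinate by $2V$. The result $K_0$ has polynomial description size, and

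$$\operatorname{vol}K_0=\frac{1+\varepsilon'}2,\qquad0<\varepsilon'\le2^{-2^N-1}.$$

It lies in $[0,C]^d$, where $d\ge3$ and $C\ge1$ is an integer with polynomially many bits.

Put $h=4d(2C)^{d-1}$, $k=h^d$ and $\eta=C/h^2<1$. Since $h^{d-2}\ge h$, we have $d(2\eta)^{d-1}\le1/(4k)$. Take as unsafe sets

$$K_1=h^{-2}K_0\subset[0,\eta]^d,\qquad K_2=\{x\in[0,1]^d:x_1+x_2\le1/k\}.$$

Their volumes are $(1+\varepsilon')/(2k^2)$ and $1/(2k^2)$, which proves the first claim.

Let $n_i$ be the number of grid points in $K_i$. With $a=\lfloor M/k\rfloor+1\ge(M+1)/k$,

$$n_2=(M+1)^{d-2}\,\frac{a(a+1)}2>\frac{M^d}{2k^2}+\frac{M^{d-1}}{2k}.$$

Also $n_2\ge2$. If $\eta M<1$, the origin is the only grid point that can lie in $K_1$, so $n_1<n_2$.

Suppose that $\eta M\ge1$. The unit cubes based at the integer points of $MK_1$ lie in $MK_1+[0,1]^d$. Adding a unit coordinate segment to a convex body increases its volume by the volume of its projection along that coordinate. Adding the $d$ segments in turn, each projection has volume at most $(\eta M+1)^{d-1}\le(2\eta M)^{d-1}$. Using $M\varepsilon'\le1/2$, we get

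$$n_1\le\frac{M^d(1+\varepsilon')}{2k^2}+d(2\eta M)^{d-1}\le\frac{M^d}{2k^2}+\frac{M^{d-1}}{4k}+\frac{M^{d-1}}{4k}<n_2 .\qquad∎$$

## 7 Discussion

We have classified exact model selection by violation rate over continuous inputs. On a grid the problem lies in $\mathsf{PP}$. On a box it is $\mathsf{PP}^{(\mathrm{pt})}_{\mathbb Q}$-complete and Turing equivalent to BitSLP. The full complexity is already present without depth, large weights or non-convexity, so the classification also applies to exact polytope volume.

These are worst-case statements about exact comparison, and they do not affect the use of grids or sampling when the two rates are well separated. They also do not separate $\mathsf{PP}$ from $\mathsf{PP}^{(\mathrm{pt})}_{\mathbb Q}$, which would imply $\mathsf{PP}\ne\mathsf{PSPACE}$.

Two questions remain. The first is whether BitSLP lies in $\mathsf P^{\#\mathsf P}$, which is now equivalent to a question about volumes of ternary polytopes. The second is whether PosSLP reduces to a *single* volume comparison. Our reduction spends further queries to find the integer left undetermined by Lemma 5.

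## Appendix: Proof of Lemma 5

We extract coefficients by summing over the units of a small ring. Kayal and Saha [2012] do this modulo a prime, and Meiburg [2026] uses Fourier extraction modulo prime powers. We give a self-contained version.

From the SLP, compute a polynomially bounded $\lambda\ge1$ with $\deg f<2^\lambda$. Writing $f=\sum_if_iu^i$, we have

$$\int_0^1f=\sum_{m=1}^{2^\lambda}\frac{f_{m-1}}m .$$

For each prime power $p^e$ exactly dividing $m$, let $h_{m,p}$ be the inverse of $m/p^e$ modulo $p^e$. The Chinese remainder theorem gives

$$\frac1m\equiv\sum_{p\mid m}\frac{h_{m,p}}{p^e}\pmod{\mathbb Z}.$$

It thus suffices to express $f_{m-1}$ modulo $p^e$ as a sum of efficiently computable integers, uniformly in $(m,p)$.

*The ring.* Let $\ell$ be the least prime that does not divide $p\prod_{i=1}^\lambda(p^i-1)$. This product has $O(\lambda^3)$ bits, and hence $O(\lambda^3)$ prime factors. So $\ell$ is polynomially bounded and can be found by trial. The order $o$ of $p$ modulo $\ell$ exceeds $\lambda$. Put

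$$A=(\mathbb Z/p^e\mathbb Z)[z]/(1+z+\dots+z^{\ell-1}).$$

By the factorization of cyclotomic polynomials over $\mathbb F_p$, the ring $A/pA$ is a product of $(\ell-1)/o$ fields with $p^o$ elements each. Its unit group $Y$ has order $(p^o-1)^{(\ell-1)/o}$, which is prime to $p$.

For $y\in Y$, choose a lift $\tilde y\in A$ and put $\omega(y)=\tilde y^{\,p^{e-1}}$. For $i\ge1$, a congruence $a\equiv b\pmod{p^i}$ implies $a^p\equiv b^p\pmod{p^{i+1}}$. Hence $\omega(y)$ is independent of the lift, and $\omega$ is a homomorphism from $Y$ to the units of $A$.

*Orthogonality.* Let $0<|i|<2^\lambda$. Let $y_0\in Y$ be a multiplicative generator in every field factor; we do not need to compute it. Since $|i|<p^o-1$ and $p$ is prime to $p^o-1$, the element $\omega(y_0)^i-1$ is a unit modulo $p$. It is then a unit of $A$, because $p$ is nilpotent in $A$.

The sum $\sum_{y\in Y}\omega(y)^i$ is unchanged by multiplication by $\omega(y_0)^i$, so it is zero. Consequently,

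$$f_{m-1}=\sum_{y\in Y}|Y|^{-1}f(\omega(y))\,\omega(y)^{-(m-1)}\qquad\text{in }A .$$

*The succinct sum.* Let $c(m,p,y)\in\{0,\dots,p^e-1\}$ be the constant coefficient of the summand indexed by $y$, in the basis $1,z,\dots,z^{\ell-2}$. It is computable in polynomial time by evaluating the SLP in $A$ and using $\omega(y)^{-1}=\omega(y)^{|Y|-1}$.

The valid triples $(m,p,y)$ have polynomial length. They are recognizable in polynomial time, by a primality test [Agrawal et al., 2004] and a polynomial gcd. Therefore

$$S=\sum_{m,p,y}\frac{h_{m,p}\,c(m,p,y)}{p^e}$$

is a succinct sum congruent to $\int_0^1f$ modulo $\mathbb Z$. ∎
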